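# Stochastic Online Scheduling on a Fixed Number of Machines: A Logarithmic Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonpreemptive scheduling of $n$ jobs on $m\ge2$ identical machines, where jobs arrive online and have independent random processing times. The objective is the expected total weighted completion time. Schulz (2008) gave a randomized $(2+\Delta)$-competitive policy, where $\Delta$ bounds the squared coefficients of variation. We give a deterministic policy with competitive ratio $O(m^42^m\log(2+\min\{\Delta,n\}))$, which is logarithmic in $\Delta$ for every fixed $m$. It uses truncated means of the processing times and, given these, runs in polynomial time. We also show that every online policy has ratio $\Omega(\min\{1.05^m,\sqrt\Delta\})$, and ratio $\Omega((\log\Delta)^{1/(m+1)})$ for fixed $m\ge2$.

## 1 Introduction

A set $N$ of $n$ jobs is to be processed without preemption on $m\ge2$ identical machines. Job $j$ has a weight $w_j\ge0$, a release date $r_j\ge0$, and a random processing time $P_j\ge0$ with mean $\mu_j\in(0,\infty)$. The processing times are independent, and $\mathrm{Var}[P_j]\le\Delta\mu_j^2$ for all $j$. We write $S_j$ and $C_j$ for the start and completion time of $j$. The cost of a policy is $E[\sum_jw_jC_j]$.

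Policies are nonanticipative: they learn about $P_j$ only by processing $j$. Consequently, $S_j$ and $P_j$ are independent. An online policy, moreover, hears of a job, its weight, and its distribution only at the release date (Chou et al. 2006; Megow, Uetz, and Vredeveld 2006). It is $R$-competitive if its cost on every instance $I$ is at most $R\cdot\mathrm{OPT}(I)$. Here $\mathrm{OPT}(I)$ is the infimum of the costs of nonanticipative policies that know $I$ in advance. Randomized policies face an oblivious adversary.

Möhring, Schulz, and Uetz (1999) obtained the first off-line guarantees, which are linear in $\Delta$. For the online problem, Schulz (2008) proved that a randomized policy, RSOS, is $(2+\Delta)$-competitive. He also gave a deterministic policy, DSOS, with ratio $\max\{2.618,\,2.309+1.309\Delta\}$. We know of no better published online guarantees for parallel machines. On a single machine, constant ratios are possible (Jäger 2022). In general, policies that assign jobs to machines in advance lose a factor $\Omega(\Delta)$ (Skutella, Sviridenko, and Uetz 2016).

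More is known when all jobs are available at time 0. Von Aspern, Schulz, and Vairo (2026) proved that the WSEPT rule is an $O(\sqrt\Delta)$-approximation. They note that distribution-independent guarantees are open for weighted jobs. For unit weights, Im, Moseley, and Pruhs (2015) obtained the ratio $O(\log^2n+m\log n)$. For unweighted Bernoulli jobs, Hwang (2026) gave a quasi-polynomial approximation scheme. He also showed that fixing the job order in advance costs a factor $\Omega(\log n)$ on two machines.

Our main result is a deterministic online policy with competitive ratio
$$O(m^42^m\log\kappa),\qquad\text{where }\kappa:=2+\min\{\Delta,n\}.$$
The policy needs to know neither $\Delta$ nor $n$, and $\Delta=\infty$ is allowed. For fixed $m$, it is thus also $O(\log n)$-competitive for arbitrary weights and arbitrary distributions with finite means. Unlike RSOS, it uses the truncated means $\mu_j(\ell):=E[\min\{P_j,\ell\}]$. If a finite $\Delta$ is known, the ratio improves to $O(m^4\Lambda)$, where
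$$\Lambda:=\bigl(1+L^{1/m}\bigr)^m,\qquad L:=1+\ln(2+\Delta).$$

Like DSOS, our policy is a *list policy*. By this we mean that it appends each job $j$ to a list at some time $a_j\ge r_j$, without regard to realized processing times, and that an idle machine always starts the first waiting job of the list. We prove that $\Lambda$ is the optimal ratio of online list policies, up to factors polynomial in $m$, once $\ln\Delta$ exceeds a constant times $m^3$. We also prove that no online policy of any kind has a ratio independent of the instance, even on two machines.

The constants in the main result are large, so it improves on $2+\Delta$ only when $\Delta$ is large relative to $m$. We therefore add a simple modification of RSOS that improves on $2+\Delta$ for every $m$ and every known $\Delta>0$. Table 1 collects the results.

**Table 1.** Competitive ratios on $m\ge2$ machines. Lower bounds include randomized policies.

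| Setting | Upper bound | Lower bound | Reference |
|---|---|---|---|
| any $m$, randomized | $2+\Delta$ | | Schulz (2008) |
| any $m$, randomized, $\Delta$ known | $\frac14\bigl(5+\Delta+\sqrt{(1+\Delta)(9+\Delta)}\bigr)$ | | Theorem 7 |
| any $m$ | $O(m^42^m\log\kappa)$ | $\Omega(\min\{1.05^m,\sqrt\Delta\})$ | Corollary 6, Theorem 8 |
| fixed $m$, large $\Delta$ | $O(\log\Delta)$ | $\Omega((\log\Delta)^{1/(m+1)})$ | Corollary 6, Theorem 10 |
| list policies, $\Delta$ known, $\ln\Delta\ge c_1m^3$ | $O(m^4\Lambda)$ | $\Omega(\Lambda/m^5)$ | Corollary 6, Theorem 11 |

We use several earlier ideas. Averaging an inequality that holds for each realization goes back to Möhring, Schulz, and Uetz (1999). Selecting heavy sets of jobs at geometrically spaced times is the framework of Hall et al. (1997) and Chakrabarti et al. (1996). Im, Moseley, and Pruhs (2015) control the probability that long jobs block all machines. The batches in Section 5 extend Hwang's two-machine construction.

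The new ingredients of the main result are a relaxation that bounds the blocking probability at every time scale by linear constraints, and a rule that lists a job only after it has been selected several times in a row.

## 2 A Linear Programming Relaxation

For $A\subseteq N$, let $w(A)$ and $\mu(A)$ be the total weight and the total expected processing time of $A$.

**Lemma 1.** *Let $\ell>0$, and let $X_j$ be a function of $P_j$ with $0\le X_j\le\min\{P_j,\ell\}/\ell$. Every nonanticipative policy satisfies*
$$\sum_{j\in A}E[X_j]\,E[C_j]\ \ge\ \ell\,E\Bigl[\Bigl(\sum_{j\in A}X_j-m\Bigr)^+\Bigr]\qquad\text{for all }A\subseteq N.\tag{1}$$

*Proof.* During $[0,\ell]$, job $j$ is processed for
$$\min\{P_j,(\ell-S_j)^+\}\ \ge\ \min\{P_j,\ell\}(1-S_j/\ell)^+\ \ge\ X_j(\ell-S_j)$$
time units. These amounts total at most $m\ell$. Hence $\sum_AX_jS_j\ge\ell(\sum_AX_j-m)$, and the left side is also nonnegative. Take expectations, using the independence of $X_j$ and $S_j$ and the fact that $S_j\le C_j$. □

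The *load* of $A$ at scale $\ell$ is
$$y_A(\ell):=\frac1{m\ell}\sum_{j\in A}\mu_j(\ell).$$
It is nonincreasing in $\ell$.

Let $\psi(y):=ye^{1-y}$ for $0\le y\le1$, and $\psi(y):=1$ for $y\ge1$. This function is concave, is strictly increasing on $[0,1]$, and vanishes at 0. It is therefore subadditive, and $\psi(ay)\le a\psi(y)$ for $a\ge1$. Moreover, $\min\{y,1\}\le\psi(y)\le ey$.

We also use $(1-1/m)^m\ge1/4$ and $(m/e)^m\le m!\le e\sqrt m\,(m/e)^m$. Throughout, $c:=4800m^3$.

**Lemma 2.** *Suppose that some nonanticipative policy has $E[C_j]\le T$ for all $j\in J$. Then $\psi(y_J(\ell))^m\le cT/\ell$ for all $\ell>0$.*

*Proof.* We first prove a version for tail probabilities:
$$\psi\Bigl(\frac1m\sum_{j\in J}\Pr[P_j\ge u]\Bigr)^m\le\frac{20m^2T}{u}\qquad\text{for all }u>0.\tag{2}$$
Put $\varepsilon:=T/u$ and $q_j:=\Pr[P_j\ge u]$. Markov's inequality gives $q_j\le\varepsilon$. We may assume that $\varepsilon<1/(20m^2)$.

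We claim that every $A\subseteq J$ with $\lambda:=\sum_Aq_j\le m$ satisfies $\psi(\lambda/m)^m\le10m^2\varepsilon$. If $\lambda<m(m+1)\varepsilon$, then
$$\psi(\lambda/m)^m\le\psi(\lambda/m)^2\le e^2(m+1)^2\varepsilon^2\le\varepsilon.$$
Otherwise, apply (1) at scale $u$ with $X_j=\mathbf 1[P_j\ge u]$. This gives
$$\varepsilon\lambda\ \ge\ \Pr\Bigl[\sum_{j\in A}X_j=m+1\Bigr]\ \ge\ \prod_{j\in A}(1-q_j)\sum_{B\subseteq A,\,|B|=m+1}\ \prod_{j\in B}q_j.$$
Since $\ln(1-q)\ge-q-q^2$ for $q\le1/2$, the first product is at least $e^{-\lambda-1/40}$. In the expansion of $\lambda^{m+1}$, the terms with a repeated index total at most $\binom{m+1}2\varepsilon\lambda^m\le\lambda^{m+1}/2$. The sum over $B$ is therefore at least $\lambda^{m+1}/(2(m+1)!)$. It follows that
$$\psi(\lambda/m)^m=(e/m)^me^{-\lambda}\lambda^m\le2e^{1/40}(m+1)\,e\sqrt m\,\varepsilon\le10m^2\varepsilon,$$
which proves the claim.

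If $\sum_Jq_j>m$, then some $A\subseteq J$ has $m-\varepsilon<\lambda\le m$. For this set, $\psi(\lambda/m)^m\ge1-\varepsilon>1/2$, contradicting the claim. So the claim applies to $A=J$, and (2) follows.

We now pass to loads. Inequality (1) with $X_j=\min\{P_j,u\}/u$ gives $Ty_J(u)\ge u(y_J(u)-1)$. For $u\ge2T$ we thus have $y_J(u)\le2$, and hence $y_J(u)\le2\psi(y_J(u))$.

Let $g:=60m$, so that $c=80m^2g$. The lemma is trivial for $\ell\le cT$. By induction, it suffices to prove it for $\ell>cT$ assuming that it holds for $u:=\ell/g$. Note that $u>2T$. From $\min\{P_j,\ell\}\le\min\{P_j,u\}+\ell\,\mathbf 1[P_j\ge u]$ we get
$$y_J(\ell)\le\frac{y_J(u)}g+\frac1m\sum_{j\in J}\Pr[P_j\ge u].$$
Subadditivity, the induction hypothesis, and (2) yield
$$\psi(y_J(\ell))\le\frac{2e}g\Bigl(\frac{cgT}\ell\Bigr)^{1/m}+\Bigl(\frac{20m^2gT}\ell\Bigr)^{1/m}=\Bigl(\frac{cT}\ell\Bigr)^{1/m}\bigl(2eg^{1/m-1}+4^{-1/m}\bigr).$$
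We have $4^{-1/m}\le1-1/m$. The inequality $2eg^{1/m-1}\le1/m$ is equivalent to $(30/e)^{m-1}\ge2em$, which holds for $m\ge2$. The last factor is therefore at most 1. □

Lemma 2 gives a relaxation of the following question: how much weight must be given up if all remaining jobs are to have expected completion time at most $T$?

Let $N_T:=\{j:r_j+\mu_j\le T\}$. For integers $i\ge1$, put $\ell_i:=2^icT$, and fix a rational $\beta_i\in(0,1]$ with $2^{-i}\le\psi(\beta_i)^m\le2^{1-i}$. Consider the linear program
$$\begin{aligned}\min\quad&\sum_{j\in N_T}w_j(1-x_j)\\ \text{s.t.}\quad&\sum_{j\in N_T}\mu_j(\ell_i)\,x_j\le\beta_im\ell_i&&\text{for all }i\ge1,\\&0\le x_j\le1&&\text{for all }j\in N_T.\end{aligned}\tag{3}$$
All its data are known at time $T$. The left side of constraint $i$ is at most $|N_T|T$. The right side is at least $2^{i/2}T$, because $\beta_i\ge2^{-i/m}/e$. So only the first $2\log_2|N_T|$ constraints matter.

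Compute an optimal solution $x$ by a fixed rule, taking $x\equiv1$ whenever that is feasible. Define
$$A(T):=\{j\in N_T:\ x_j\ge1-1/m\}.$$

**Lemma 3.** *The set $A=A(T)$ has the following properties.*

*(a) For every nonanticipative policy $\Pi$, $\ w(N\setminus A)\le m\cdot w(\{j:E[C_j^\Pi]>T\})$.*

*(b) $\psi(y_A(\ell))^m\le16cT/\ell$ for all $\ell>0$.*

*(c) $\mu(A)\le\frac{16}3c\kappa mT$.*

*Proof.* (a) The set $J:=\{j:E[C_j^\Pi]\le T\}$ lies in $N_T$. By Lemma 2, $\psi(y_J(\ell_i))^m\le2^{-i}$, so $y_J(\ell_i)\le\beta_i$. The incidence vector of $J$ is thus feasible for (3). Hence
$$w(N_T\setminus A)\le m\sum_{j\in N_T}w_j(1-x_j)\le m\,w(N_T\setminus J).$$
Adding $w(N\setminus N_T)$ proves (a).

(b) The bound is trivial for $\ell<\ell_1$. If $\ell_i\le\ell<2\ell_i$, then $y_A(\ell)\le y_A(\ell_i)\le\frac m{m-1}\beta_i$. Therefore $\psi(y_A(\ell))^m\le4\cdot2^{1-i}\le16cT/\ell$.

(c) If $\kappa=2+n$, use $\mu(A)\le nT$. If $\kappa=2+\Delta$, choose $i$ with $\kappa\le2^i<2\kappa$. For $j\in A$ we have $E[P_j^2]\le\kappa T\mu_j\le\ell_i\mu_j$. Since $\min\{P,\ell\}\ge P-P^2/(4\ell)$, this gives $\mu_j(\ell_i)\ge\frac34\mu_j$. As $x_j\ge\frac12$ on $A$, constraint $i$ implies $\frac38\mu(A)\le m\ell_i\le2c\kappa mT$. □

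## 3 A Deterministic Algorithm

The expression that Lemma 2 bounds also controls waiting times in list scheduling.

**Lemma 4.** *Fix a list and its listing times. If $B$ contains all predecessors of job $j$, then $\Pr[S_j>a_j+u]\le\psi(y_B(u))^m$ for all $u>0$.*

*Proof.* If $S_j>a_j+u$, then all machines work on jobs of $B$ throughout $[a_j,a_j+u]$. Hence $Y:=\sum_{k\in B}\min\{P_k,u\}/u\ge m$.

The variable $Y$ is a sum of independent $[0,1]$-valued variables. Its mean is $my$, where $y=y_B(u)$. For $0<y<1$, the Chernoff bound gives
$$\Pr[Y\ge m]\le y^mE[y^{-Y}]\le y^me^{my(1/y-1)}=\psi(y)^m.$$
The cases $y=0$ and $y\ge1$ are trivial. □

It is tempting to list all of $A(T)$ at time $T$. However, sets chosen at different times need not be nested, and their loads would add up. Our algorithm avoids this by waiting for a selection to be confirmed.

The algorithm has an integer parameter $h\ge m$. At each time $2^k$, $k\in\mathbb Z$, it computes $A_k:=A(2^k)$. It then appends to the list, in any fixed order, all unlisted jobs in
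$$A_{k-h+1}\cap\dots\cap A_k.$$
Jobs are started by list scheduling. We call this policy *CSOS*, for Confirmed Stochastic Online Scheduling.

The set $A_k$ is empty while $2^k<\min_j(r_j+\mu_j)$. It equals $N$ once $2^k\ge\max_jr_j+\mu(N)$. So CSOS lists every job and solves only polynomially many nontrivial linear programs. For the values of $h$ used below, it runs in polynomial time whenever means and truncated means can be evaluated in polynomial time. This covers, for example, explicitly given finite distributions.

**Theorem 5.** *Let $I$ be an instance with independent processing times on $m\ge2$ identical machines, and let $h\ge m$. The deterministic online policy CSOS satisfies*
$$E[\mathrm{CSOS}(I)]\le\left(1+m2^{h+1}\Bigl(1+\frac{64c\,(1+\ln\kappa)}{(2^{h/m}-1)^m}\Bigr)\right)\mathrm{OPT}(I).$$

*Proof.* We first bound the listing times. Let $k_j$ be the largest $k$ with $j\notin A_k$. Then $a_j\le2^{k_j+h}$. For any nonanticipative policy $\Pi$, Lemma 3(a) gives
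$$\sum_jw_ja_j\le2^h\sum_{k\in\mathbb Z}2^kw(N\setminus A_k)\le m2^h\sum_jw_j\sum_{k:\,2^k<E[C_j^\Pi]}2^k\le m2^{h+1}\sum_jw_jE[C_j^\Pi].\tag{4}$$

Next we bound the waiting time of a job $j$ with $a_j=2^k$. Let $B$ be the set of jobs listed up to and including time $2^k$. Each of them belongs to $h$ consecutive sets $A_i$ with $i\le k$. One of these $h$ indices is congruent to $k+1$ modulo $h$. Therefore
$$B\subseteq\bigcup_{a\ge1}A_{k+1-ah}.$$
Put $z:=2^{h/m}$ and $b:=32c\,2^k/(z-1)^m$. Subadditivity of $\psi$ and Lemma 3(b) give
$$\psi(y_B(u))\le\sum_{a\ge1}\Bigl(\frac{32c\,2^k}u\Bigr)^{1/m}z^{-a}=\Bigl(\frac bu\Bigr)^{1/m}.$$
Lemma 3(c) and the inequality $z^m-1\ge(z-1)^m$ give
$$\mu(B)\le\frac{32c\kappa m2^k}{3(z^m-1)}\le\frac{\kappa mb}3.$$
Hence we also have $\psi(y_B(u))\le e\mu(B)/(mu)\le\kappa b/u$. Since $\psi^m\le\psi^2$, Lemma 4 implies
$$E[S_j]-a_j\le\int_0^\infty\min\Bigl\{1,\frac bu,\frac{\kappa^2b^2}{u^2}\Bigr\}\,du=2b(1+\ln\kappa)=\frac{64c\,(1+\ln\kappa)}{(z-1)^m}\,a_j.$$
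Multiply by $w_j$ and sum over $j$. The theorem then follows from (4) and $\sum_jw_j\mu_j\le\mathrm{OPT}(I)$. □

**Corollary 6.** *Let $m\ge2$. With $h=m$, CSOS is $O(m^42^m\log\kappa)$-competitive. If a finite $\Delta$ is known and $h=\lceil\log_2\Lambda\rceil$, it is $O(m^4\Lambda)$-competitive.*

*Proof.* In the first case, $2^{h/m}-1=1$. In the second case, $h\ge m$, $\ 2^h\le2\Lambda$, and $(2^{h/m}-1)^m\ge L\ge1+\ln\kappa$. □

## 4 A Randomized Algorithm

For moderate $\Delta$, we use the RSOS policy of Schulz (2008), which builds on Schulz and Skutella (2002). Our only change is to speed up its virtual machine.

Let $D:=1+\Delta$ and $\theta:=(D+\sqrt{D^2+8D})/4$, so that $2\theta^2=(1+\theta)D$. The function $2\theta^2/(1+\theta)$ is increasing. It follows that $\theta\ge1$, and that $\theta<D$ if $\Delta>0$.

On a virtual single machine, job $j$ has length $p_j:=\mu_j/(\theta m)$. This machine always runs, preemptively, an available job with the largest ratio $w_j/p_j$. Let $t_j(\alpha)$ be the first time at which it has finished a fraction $\alpha$ of $j$. Each job independently draws a uniform $\alpha_j\in(0,1]$ and a uniform real machine. It joins the first-in-first-out queue of that machine at time $t_j(\alpha_j)$.

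**Theorem 7.** *For every $m$ and every known finite $\Delta$, this randomized online policy is $(1+\theta)$-competitive. The ratio is below $2+\Delta$ whenever $\Delta>0$. For $\Delta=1$, it equals $(3+\sqrt5)/2\approx2.618$.*

*Proof.* Write $r(A):=\min_{j\in A}r_j$. We use two published results. By Goemans et al. (2002), the numbers $M_j:=\int_0^1t_j(\alpha)\,d\alpha$ minimize $\sum_jw_jM_j$ subject to
$$\sum_{j\in A}\mu_jM_j\ge r(A)\mu(A)+\frac{\mu(A)^2}{2\theta m}\qquad\text{for all nonempty }A\subseteq N.\tag{5}$$
By Schulz (2008, Lemma 1), every nonanticipative policy $\Pi$ satisfies, for the same sets $A$,
$$\sum_{j\in A}\mu_j\Bigl(E[S_j^\Pi]+\frac D2\mu_j\Bigr)\ge r(A)\mu(A)+\frac{\mu(A)^2}{2m}.$$
Add $1/\theta$ times this inequality to $1-1/\theta$ times the inequality $\sum_A\mu_jE[S_j^\Pi]\ge r(A)\mu(A)$. This shows that the vector with entries $E[S_j^\Pi]+\frac D{2\theta}\mu_j$ satisfies (5).

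Now fix $\alpha_j$, and let $t:=t_j(\alpha_j)$. The virtual machine does at most $t$ units of work by time $t$. So the expected work that joins the queue ahead of $j$ is at most
$$\sum_{k\ne j}\frac{\mu_k}m\Pr[t_k(\alpha_k)\le t]=\theta\sum_{k\ne j}p_k\Pr[t_k(\alpha_k)\le t]\le\theta t.$$
Hence $E[C_j]\le(1+\theta)M_j+\mu_j$, and the cost is at most
$$(1+\theta)\sum_jw_j\Bigl(E[S_j^\Pi]+\frac D{2\theta}\mu_j\Bigr)+\sum_jw_j\mu_j=(1+\theta)\sum_jw_jE[C_j^\Pi].\qquad\square$$

## 5 Lower Bounds

The bounds in this section hold for randomized policies that know $m$ and $\Delta$ and have unlimited computing power. We denote the competitive ratio of the policy under consideration by $R\ge1$.

A job of realized length 0 finishes as it starts, and this is observed before the next decision. We call a job *long* if its realized length is positive.

We repeatedly release a group of jobs of very large total weight $W$ at some time $t$. An off-line policy can idle until $t$, serve this group, and serve all other jobs afterwards. The other jobs then contribute a cost that does not depend on $W$.

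**Theorem 8.** *For $m\ge2$, every online policy has competitive ratio $\Omega(\min\{1.05^m,\sqrt\Delta\})$.*

*Proof.* We may assume that $\Delta\ge4$. Let $1/q:=5\lfloor(1+\Delta)/5\rfloor$. A group consists of $3m/(5q)$ jobs of equal weight. Each has length 1 with probability $q$ and length 0 otherwise, so its squared coefficient of variation is $1/q-1\le\Delta$.

The load of a group is $0.6\min\{1,1/u\}$, and $\psi(0.6)<0.9$. By Lemma 4, a group of weight 1 released at time 0 can be scheduled at cost at most
$$q+0.9^{m-2}\int_0^\infty\min\{1,4/u^2\}\,du\ \le\ q+5\cdot0.9^m=:\delta.$$

Release such a group at time 0, and put $t:=6R\delta$. If $t\ge1$, then $R^2\ge1/(6\delta)$. Otherwise, by Markov's inequality, the policy starts an expected fraction of at least $5/6$ of the group before $t$. The expected number of long jobs among these is at least $m/2$.

Now add a second group, of weight $W$, at time $t$. This does not affect the policy before $t$. At most $m$ long jobs can start before time 1. In expectation, at most $m/2$ of them belong to the second group. So an expected fraction of at least $1/6$ of that group starts at time 1 or later. Letting $W\to\infty$ gives $1/6\le R(t+\delta)\le7R^2\delta$.

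In both cases $R\ge(42\delta)^{-1/2}$, and $0.9^{-1/2}>1.05$. □

The remaining bounds use many time scales. Let $K:=2m$, let $s$ be a positive integer, and put
$$d_i:=K^{mi},\qquad\tau(\gamma):=(e\gamma/m)^m.$$
The index $i$ ranges over $s+1,\dots,2s$. Since $d_i-d_{i-1}\ge d_i/2$, every start time satisfies
$$E[S_j]\ge\frac12\sum_id_i\Pr[S_j\ge d_i].\tag{6}$$

A set $B$ of jobs is *$\gamma$-sparse* if its positive lengths lie among the $d_i$ and $\sum_{j\in B}\Pr[P_j=d_i]\le\gamma K^{-i}$ for all $i$.

A *$\gamma$-batch* has $\gamma K^{(m-1)i}$ jobs of each type $i$. A job of type $i$ has length $d_i$ with probability $1/d_i$ and length 0 otherwise. Each type has total weight $1/s$, shared equally among its jobs. A $\gamma$-batch is $\gamma$-sparse. For $m=2$, instances of this kind, and the idea of reordering after the first long job, are due to Hwang (2026).

**Lemma 9.** *The following hold with absolute constants.*

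*(a) If $B$ is $\gamma$-sparse, then $\int_0^\infty\psi(y_B(u))^m\,du=O(m^2s\,\tau(\gamma))$.*

*(b) If $m\le\gamma\le K^s/(ms)$, then a $\gamma$-batch released at time 0 can be scheduled at cost at most $c_0m\,\tau(\gamma)$, where $c_0\ge1$.*

*Proof.* (a) Write $u=(K^av)^m$ with $a\in\mathbb Z$ and $1\le v\le K$. Summing the geometric series over $i\le a$ and over $i>a$ gives
$$my_B(u)\le\gamma\sum_iK^{-i}\min\{1,d_i/u\}\le\frac{\gamma K}{K-1}\Bigl(v^{1-m}+\frac vK\Bigr)u^{-1/m}\le\gamma\,\frac{K+1}{K-1}\,u^{-1/m}.$$
The last step uses convexity in $v$. Hence $(ey_B(u))^m\le4\tau(\gamma)/u$.

The interval $[d_{s+1},d_{2s}]$ therefore contributes at most $4\tau(\gamma)ms\ln K$ to the integral. Below this interval $y_B$ is constant, and above it $y_B$ is proportional to $1/u$. Each of these two ranges contributes at most $4\tau(\gamma)$.

(b) At time 0, start jobs one by one in order of increasing type until one is long. Then list the remaining jobs in order of decreasing type.

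The first long job has type $i$ with probability at most $\gamma K^{-i}$. Condition on the identity of this job, and consider a remaining job $j$, of type $k\ge i$. It starts at time 0 unless at least $m-1$ of its predecessors in the list are long. They all have type at least $k$, so this event has probability at most
$$\frac1{(m-1)!}\Bigl(\frac K{K-1}\gamma K^{-k}\Bigr)^{m-1}\le\frac{2(\gamma K^{-k})^{m-1}}{(m-1)!}.$$
After time $d_i$, only predecessors in the list can delay $j$. The proof of Lemma 4 and part (a) thus bound the conditional expectation of $(S_j-d_i)^+$ by $O(m^2s\tau(\gamma))$. Altogether,
$$E[S_j]\le\sum_{i\le k}\gamma K^{-i}\Bigl(\frac{2d_i(\gamma K^{-k})^{m-1}}{(m-1)!}+O(m^2s\tau(\gamma))\Bigr)\le\frac{4\gamma^m}{(m-1)!}+\gamma K^{-s}\,O(m^2s\tau(\gamma)).$$
Both terms are $O(m\tau(\gamma))$, and $\mu_j=1\le\tau(\gamma)$. □

**Theorem 10.** *For every fixed $m\ge2$, every online policy has competitive ratio $\Omega((\log\Delta)^{1/(m+1)})$ as $\Delta\to\infty$.*

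*Proof.* In this proof, constants may depend on $m$. Let $s$ be large, and release an $m$-batch at time 0. By Lemma 9(b), its optimal cost is at most a constant $C\ge1$. Put $t:=2CR$. We show that $R=\Omega(s^{1/(m+1)})$, so we may assume that $t\le s$.

Let $f_i$ be the expected fraction of the jobs of type $i$ that start before $t$. Markov's inequality gives $\sum_if_i\ge s/2$. Let $F_i$ be the event that a long job of type $i$ starts before $t$. The number of such jobs has mean $f_imK^{-i}$. It never exceeds $m$, because $t<d_i$. Hence $\Pr[F_i]\ge f_iK^{-i}$.

Put $\gamma:=(t/s)^{1/m}\in[1/s,1]$. At time $t$, release $\nu:=d_{2s}$ new jobs of weight $W/\nu$ each. For each $i$, a new job has length $d_i$ with probability $\gamma K^{-i}/\nu$. Otherwise it has length 0. The new jobs form a $\gamma$-sparse set, and their mean lies in $[\gamma K^{-2s},1]$. By Lemmas 4 and 9(a), for large $W$ the optimal cost is $O(W(t+s\gamma^m))=O(Wt)$.

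Let $G_i$ be the event that at least $m$ new jobs have length $d_i$. It is independent of $F_i$, and $\Pr[G_i]\ge\frac12(\gamma K^{-i}/m)^m$. On $F_i$, one machine is occupied throughout $[t,d_i)$. On $F_i\cap G_i$, some new job of length $d_i$ therefore starts at time $d_i$ or later. Since $S_j$ and $P_j$ are independent,
$$\frac{\gamma K^{-i}}\nu\sum_{j\text{ new}}\Pr[S_j\ge d_i]\ \ge\ \Pr[F_i]\Pr[G_i].$$
The average of $\Pr[S_j\ge d_i]$ over the new jobs is thus $\Omega(f_i\gamma^{m-1}/d_i)$. By (6), the policy pays $\Omega(Ws\gamma^{m-1})=\Omega(Wt/\gamma)$. Hence $R=\Omega(1/\gamma)$, which means that $R^{m+1}=\Omega(s)$.

All squared coefficients of variation are at most $d_{2s}/\min_j\mu_j\le sK^{2(m+1)s}$. We can therefore choose $s=\Theta(\log\Delta)$. □

**Theorem 11.** *There is an absolute constant $c_1$ such that, for $m\ge2$ and $\ln\Delta\ge c_1m^3$, every online list policy has competitive ratio $\Omega(\Lambda/m^5)$.*

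*Proof.* Let $s:=\lfloor\ln\Delta/(2m^2)\rfloor$. Then $d_{2s}\le\Delta$, so batches are admissible. Also $L=O(m^2s)$, so it suffices to prove that $R=\Omega((1+s^{1/m})^m/m^3)$. We may assume that $R\le2^ms$.

Let $z$ be the smallest positive multiple of $1/K$ with $z^m\ge2c_0m^2R$. Then $z^m\le4c_0m^2R$. For $k=1,\dots,m$, put
$$\gamma_k:=mz^k,\qquad t_k:=\tau(\gamma_k),\qquad\text{and let }\Gamma:=\gamma_1+\dots+\gamma_m.$$
If $c_1$ is large enough, then $s\ge m$ and $\Gamma\le4c_0m^42^ms\le K^s/(ms)$. In particular, the job counts in a $\gamma_k$-batch are integers, and Lemma 9(b) applies.

Batch $k$ is a $\gamma_k$-batch released at time $t_k$, with its weights multiplied by $W^k$. Instance $I_k$ consists of batches $1,\dots,k$. Fix $W$ so large that $\mathrm{OPT}(I_k)\le2c_0mt_kW^k$ for all $k$.

Let $k<m$, and note that $t_{k+1}=z^mt_k$. Markov's inequality shows that, on $I_k$, the policy lists an expected share of at least $1-1/m$ of the weight of batch $k$ before $t_{k+1}$. The same holds on $I_m$, because the two instances agree before that time.

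On $I_m$, order batch $m$ as in the list. Let $Z$ be its shortest final segment that carries at least a share $1/(2m)$ of its weight. This share is at most $1/m$. Let $B$ be the set of all jobs listed before the first job of $Z$. Write the number of jobs of type $i$ in $B$ as $\nu_i=g_iK^{(m-1)i}$. In expectation, $B$ contains a share of at least $1-1/m$ of every batch, so
$$E\Bigl[\frac1s\sum_ig_i\Bigr]\ge\Bigl(1-\frac1m\Bigr)\Gamma.$$

Condition on the list, which is independent of the processing times. We have $\nu_i/d_i\le\Gamma K^{-s}\le\frac12$ and $\nu_i-m\ge(g_i-1)K^{(m-1)i}$. Hence $B$ contains at least $m$ long jobs of type $i$ with probability at least
$$\binom{\nu_i}md_i^{-m}\Bigl(1-\frac{\nu_i}{d_i}\Bigr)\ge\frac{((g_i-1)^+)^m}{2\,m!\,d_i}.$$
In that event, no job of $Z$ starts before $d_i$. By (6) and Jensen's inequality, the cost of the policy is at least
$$\frac{W^m}{2m}\cdot\frac s{4\,m!}\Bigl(\Bigl(1-\frac1m\Bigr)\Gamma-1\Bigr)^m.$$
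Since $\Gamma\ge2m$ and $z^m\ge m$,
$$\Bigl(1-\frac1m\Bigr)\Gamma-1\ge\Bigl(1-\frac1m\Bigr)^2\Gamma\ge\Bigl(1-\frac1m\Bigr)^3\gamma_m\frac z{z-1}.$$
Also $\gamma_m^m/m!\ge t_m/(e\sqrt m)$. Comparing the cost with $R\cdot\mathrm{OPT}(I_m)$ gives
$$2c_0mR=\Omega\Bigl(\frac s{m^{3/2}}\cdot\frac{z^m}{(z-1)^m}\Bigr).$$
As $z^m\ge2c_0m^2R$, we obtain $(z-1)^m\ge\eta s/m$ for an absolute constant $\eta\in(0,1]$. Therefore
$$4c_0m^2R\ \ge\ z^m\ \ge\ \frac\eta m\bigl(1+s^{1/m}\bigr)^m.\qquad\square$$

## 6 Concluding Remarks

Corollary 6 and Theorem 8 show that, as $\Delta\to\infty$, a competitive ratio of $\Delta^{o(1)}$ is attainable exactly when $m=o(\log\Delta)$. For each fixed $m\ge2$, the optimal ratio of online list policies is $\Theta(\log\Delta)$.

For unrestricted online policies, two gaps remain. For fixed $m$, the exponent of $\log\Delta$ lies between $1/(m+1)$ and 1. The base of the exponential dependence on $m$ lies between 1.05 and 2. By Theorem 11, improving either upper bound for large $\Delta$ requires a policy that reacts to observed processing times by reordering or withholding jobs.
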